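\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\ve}{{\bf e}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vi}{{\bf i}}
\newcommand{\vk}{{\bf k}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vr}{{\bf r}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{c}}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{v}}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Grothendieck's Constant Is the Sum of Squares Threshold for Cut-Norm Diagonal Dominance of Biquadratic Tensors}
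\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Cui and Qi proved that a symmetric biquadratic tensor is a sum of squares (SOS) if each diagonal entry is at least the absolute sum of the other entries in its slice. We study how far this hypothesis can be weakened. When the absolute sum is replaced by the cut norm (the $\infty\to1$ norm), which can be smaller by a factor of order $\sqrt n$ for $n\times n$ tensors, the tensor is still positive semi-definite but need not be SOS. We prove that dominance by $\kappa$ times the cut norm implies the SOS property in all dimensions if and only if $\kappa$ is at least the real Grothendieck constant $K_G$. More precisely, dominance by the semidefinite relaxation of the cut norm suffices. This relaxation is the smallest sufficient norm among those that are bounded by a fixed multiple of the cut norm and invariant under permuting, padding and evenly splitting rows and columns. For triquadratic forms, no constant multiple of the cut norm suffices in all dimensions.

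\medskip

\textbf{Keywords.} Biquadratic forms, sum-of-squares, diagonal dominance, cut norm, Grothendieck constant, triquadratic forms.

\medskip
\textbf{AMS subject classifications.} 11E25, 15A69, 46B28, 90C22, 90C23.
\end{abstract}

\section{Introduction}

Since the work of Hilbert \cite{Hi88}, it has been known that a positive semi-definite (PSD) form need not be a sum of squares (SOS). One therefore looks for conditions on the coefficients that guarantee an SOS decomposition. The simplest is diagonal dominance, which examines one row of coefficients at a time.

This paper concerns the \textbf{biquadratic forms}
\begin{equation}\label{eq:P}
P(\vx,\vy)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_ix_ky_jy_l ,\qquad \vx\in\R^m,\ \vy\in\R^n .
\end{equation}
The real tensor $\A=(a_{ijkl})$ is always taken to be \textbf{symmetric}, that is, $a_{ijkl}=a_{kjil}=a_{ilkj}$. We call $\A$ PSD if $P\ge0$ everywhere, and SOS if $P$ is a sum of squares of bilinear forms. The two properties agree when $\min\{m,n\}\le2$, by Calder\'on \cite{Ca73}. They differ when $m=n=3$, by Choi \cite{Ch75}.

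Qi and Cui \cite{QC25} introduced diagonally dominated biquadratic tensors and proved that they are PSD. Xu, Cui and Qi \cite[Theorem 2.1]{XCQ25} then proved that the symmetric ones are SOS. Other SOS classes are the weakly completely positive tensors \cite{QCCX25} and the PSD forms that are invariant under all permutations of one set of variables \cite{QCX26}. To our knowledge, the dominance condition itself has not been weakened.

The proof in \cite{XCQ25} shows that the \textbf{flattening} of $\A$, the $mn\times mn$ matrix with entries $M_{(i,j),(k,l)}=a_{ijkl}$, is diagonally dominant. However, each row of $M$ is itself an $m\times n$ matrix, and a matrix has natural norms much smaller than the sum of the absolute values of its entries. This leads to our question: \textbf{in which norm must a diagonal entry dominate its row to force an SOS decomposition?}

We prove the following.
\begin{enumerate}
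\item Dominance in the cut norm implies that $\A$ is PSD (Theorem \ref{thm:psd}). Dominance in its semidefinite relaxation, which we call the vector norm, implies that $\A$ is SOS (Theorem \ref{thm:sos}). The second result contains the theorem of \cite{XCQ25}, can lower the required diagonal entries by a factor of order $\sqrt n$, and covers tensors whose flattening is indefinite.
\item Our main result is a matching lower bound. \textbf{Dominance by $\kappa$ times the cut norm implies SOS in all dimensions if and only if $\kappa\ge K_G$} (Corollary \ref{cor:KG}). Within the class of norms in Definition \ref{def:adm}, the vector norm cannot be lowered on even one matrix (Theorem \ref{thm:main}).
\item For triquadratic forms, dominance in the cut norm still implies PSD, but no constant multiple of it implies SOS in all dimensions (Theorem \ref{thm:tri}).
\end{enumerate}

The lower bound starts from Tsirelson's representation of inner products by tensor products of involutions \cite{Ts87}. This representation gives a PSD Gram matrix, but not a linear functional on biquadratic forms. The reason is that a monomial has two factorizations, $(x_iy_j)(x_ky_l)=(x_iy_l)(x_ky_j)$, which generally receive different values. Our main task is to build a support on which these values never conflict. We obtain it from a system of bilinear equations over $\F_2$.

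Section 2 proves the sufficient conditions, and Section 3 proves their optimality. Section 4 treats triquadratic forms. Section 5 contains remarks and open questions.

We write $[m]=\{1,\dots,m\}$. Unmarked norms are Euclidean for vectors and spectral for matrices. An \emph{involution matrix} is a real symmetric matrix $U$ with $U^2=I$.

\section{Dominance in the Cut Norm and the Vector Norm}

For $G\in\R^{p\times q}$, let $\|G\|_1=\sum_{s,t}|G_{st}|$. Define the \textbf{cut norm} and the \textbf{vector norm} by
\[
\cn G=\max_{|\sigma_s|,|\tau_t|\le1}\ \sum_{s,t}G_{st}\sigma_s\tau_t,
\qquad
\vn G=\max_{\|\vu_s\|,\|\vv_t\|\le1}\ \sum_{s,t}G_{st}\ip{\vu_s}{\vv_t}.
\]
The vectors may lie in any Euclidean space, and the maximum is attained at unit vectors in $\R^{p+q}$. Some authors use the name cut norm for a variant with $0$--$1$ vectors, which differs from ours by a factor of at most four. The vector norm is the value of a semidefinite program; see \cite{AN06}. We have
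\begin{equation}\label{eq:GT}
\cn G\le\vn G\le\|G\|_1,\qquad \vn G\le K_G\cn G .
\end{equation}
The last inequality is Grothendieck's theorem \cite{Gr53}, and $K_G$ is by definition the least constant for which it holds for all real matrices. Classical bounds give $1.676<K_G<1.783$ \cite{Pi12}; see \cite{HJM26,SL26} for recent work on its value.

We call a pair $(i,j)\in[m]\times[n]$ a \textbf{cell}. Its \textbf{slice} $S_{ij}$ is the $m\times n$ matrix with entry $a_{ijkl}$ at each $(k,l)\ne(i,j)$ and entry $0$ at $(i,j)$. For symmetric tensors, the dominance condition of \cite{QC25,XCQ25} is
\begin{equation}\label{eq:dd}
a_{ijij}\ge\|S_{ij}\|_1\quad\text{for all } i,j.
\end{equation}

\subsection{Positive Semi-definiteness}

We repeatedly use the following symmetrization. If $c_{ik}=c_{ki}$ and all $d_i>0$, then
\begin{equation}\label{eq:weight}
\sum_{i,k}c_{ik}=\sum_{i,k}\frac{2d_i}{d_i+d_k}\,c_{ik}.
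\end{equation}

\begin{Thm}\label{thm:psd}
A symmetric biquadratic tensor with $a_{ijij}\ge\cn{S_{ij}}$ for all $i,j$ is PSD.
\end{Thm}

\begin{proof}
By continuity, we may assume that no coordinate of $\vx$ or $\vy$ is zero. Put
\[
\sigma_{ik}=\frac{2x_ix_k}{x_i^2+x_k^2},\qquad \tau_{jl}=\frac{2y_jy_l}{y_j^2+y_l^2}.
\]
These numbers lie in $[-1,1]$, and $\sigma_{ii}=\tau_{jj}=1$. Apply \eqref{eq:weight} to \eqref{eq:P}, first with the weights $x_i^2$ and then with the weights $y_j^2$. This gives
\[
P(\vx,\vy)=\sum_{i,j}x_i^2y_j^2\sum_{k,l}a_{ijkl}\sigma_{ik}\tau_{jl}
\ \ge\ \sum_{i,j}x_i^2y_j^2\bigl(a_{ijij}-\cn{S_{ij}}\bigr)\ge0.\qedhere
\]
\end{proof}

\subsection{The SOS Property}

To pass from PSD to SOS, we need a matrix substitute for the first symmetrization.

\begin{Lem}\label{lem:split}
Let $A,B,X$ be real symmetric matrices such that
$R=\left(\begin{smallmatrix}A&X\\X&B\end{smallmatrix}\right)$ is positive definite. Then there are symmetric matrices $Y,Z$ with
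\[
Y+Z=2X,\qquad -A\preceq Y\preceq A,\qquad -B\preceq Z\preceq B .
\]
\end{Lem}

\begin{proof}
After a congruence by $(A+B)^{-1/2}$, we may assume $A+B=I$. With $J=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$, we have
\[
I-R=\begin{pmatrix}B&-X\\-X&A\end{pmatrix}=J^\top RJ\succeq0 .
\]
Hence $R^2\preceq R$. The diagonal blocks of this inequality are $A^2+X^2\preceq A$ and $B^2+X^2\preceq B$. Take $Y=AX+XA$ and $Z=BX+XB$, so that $Y+Z=2X$. Since $(A\mp X)^2\succeq0$, we get $\pm Y\preceq A^2+X^2\preceq A$. The same argument applies to $Z$.
\end{proof}

\begin{Thm}\label{thm:sos}
A symmetric biquadratic tensor with $a_{ijij}\ge\vn{S_{ij}}$ for all $i,j$ is SOS.
\end{Thm}

\begin{proof}
The SOS forms make up a closed convex cone. It therefore suffices to prove $L(P)\ge0$ for every linear functional $L$ on biquadratic forms that is nonnegative on squares of bilinear forms. Define symmetric $n\times n$ matrices $R_{ik}=R_{ki}$ by
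\[
(R_{ik})_{jl}=L(x_ix_ky_jy_l).
\]
The block matrix $(R_{ik})$ is PSD. By adding $\varepsilon$ to every $L(x_i^2y_j^2)$ and letting $\varepsilon\downarrow0$ at the end, we may assume that it is positive definite.

For each $i<k$, apply Lemma \ref{lem:split} with $A=R_{ii}$, $B=R_{kk}$ and $X=R_{ik}$. Call the resulting matrices $Y_{ik}$ and $Y_{ki}$, and put $Y_{ii}=R_{ii}$. For all $i,k$, we then have
\[
Y_{ik}+Y_{ki}=2R_{ik},\qquad -R_{ii}\preceq Y_{ik}\preceq R_{ii}.
\]
Since $a_{ijkl}=a_{kjil}$, it follows that
\begin{equation}\label{eq:LP}
L(P)=\sum_i\ \sum_{j,k,l}a_{ijkl}(Y_{ik})_{jl}.
\end{equation}

Fix $i$. Let $\vr_1,\dots,\vr_n$ be the columns of $R_{ii}^{1/2}$, and let $T_k=R_{ii}^{-1/2}Y_{ik}R_{ii}^{-1/2}$. Then $\|T_k\|\le1$, $T_i=I$, and $(Y_{ik})_{jl}=\ip{T_k\vr_j}{\vr_l}$. Define
\[
\vu_{jk}=\frac{T_k\vr_j}{\|\vr_j\|},\qquad
\vv_{jl}=\frac{2\|\vr_j\|\,\vr_l}{\|\vr_j\|^2+\|\vr_l\|^2}.
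\]
These vectors have length at most one, and $\vu_{ji}=\vv_{jj}=\vr_j/\|\vr_j\|$. The summand in \eqref{eq:LP} is symmetric in $j$ and $l$. Thus \eqref{eq:weight}, with the weights $\|\vr_j\|^2$, gives
\[
\sum_{j,k,l}a_{ijkl}(Y_{ik})_{jl}
=\sum_j\|\vr_j\|^2\sum_{k,l}a_{ijkl}\ip{\vu_{jk}}{\vv_{jl}}
\ \ge\ \sum_j\|\vr_j\|^2\bigl(a_{ijij}-\vn{S_{ij}}\bigr)\ge0 .
\]
Summing over $i$ yields $L(P)\ge0$.
\end{proof}

\subsection{Comparison with Diagonal Dominance}

By \eqref{eq:GT}, condition \eqref{eq:dd} implies the hypothesis of Theorem \ref{thm:sos}. The new hypothesis can be tested by $mn$ separate semidefinite programs of order $m+n$, whereas the general SOS test is a semidefinite program of order $mn$.

The gain can be large. A Hadamard matrix $H$ of order $h$ has $\|H\|_1=h^2$, while $\vn H\le h\|H\|=h^{3/2}$. For example, let $m=n=2^d$, index the variables by $\F_2^d$, and take the off-diagonal entries $a_{ijkl}=(-1)^{(i+k)\cdot(j+l)}$. Every slice is a Hadamard matrix with one entry replaced by zero. Condition \eqref{eq:dd} asks for diagonal entries at least $n^2-1$, but $n^{3/2}+1$ suffices for Theorem \ref{thm:sos}.

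The next example shows that Theorem \ref{thm:sos} cannot be proved by showing that the flattening is PSD.

\begin{Prop}\label{prop:flat}
Let $H$ be a Hadamard matrix of order $h\ge2$, and let $h^{3/2}\le\alpha<h^2$. For $\vx=(\vx',\vx'')$ and $\vy=(\vy',\vy'')$ in $\R^h\times\R^h$, put
\begin{align*}
P={}&\alpha\bigl(\|\vx'\|^2\|\vy'\|^2+\|\vx''\|^2\|\vy''\|^2\bigr)
+h^2\bigl(\|\vx'\|^2\|\vy''\|^2+\|\vx''\|^2\|\vy'\|^2\bigr)\\
&-4\ip{\vx'}{H\vy'}\ip{\vx''}{H\vy''}.
\end{align*}
The symmetric tensor of $P$ satisfies the hypothesis of Theorem \ref{thm:sos}, but its flattening is not PSD.
\end{Prop}

\begin{proof}
At a cell with diagonal entry $\alpha$, the slice is $\pm H$ padded with zeros, so its vector norm is at most $h^{3/2}$. Every other slice has $h^2$ nonzero entries, all equal to $\pm1$, so its vector norm is at most $h^2$. Now let $\vz$ list the entries of the block diagonal matrix $\mathrm{diag}(H,H)$. Then $\vz^\top M\vz=2\alpha h^2-2h^4<0$.
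\end{proof}

\section{Optimality of Grothendieck's Constant}

A \textbf{rectangle} is a set $\{s,s'\}\times\{t,t'\}$ with $s\ne s'$ and $t\ne t'$. A matrix is \textbf{rectangle-free} if its support contains no rectangle. A \textbf{copy} of $G$ is a matrix obtained from $G$ by adding zero rows and columns and then permuting rows and columns. We first prove that Theorem \ref{thm:sos} is exact for every rectangle-free slice, and then approximate arbitrary slices by rectangle-free ones.

\subsection{A Certificate That a Form Is Not SOS}

Let $\Omega$ be a set of cells. We call vectors $\vf_{ij}$, $(i,j)\in\Omega$, \textbf{compatible} if
\[
\ip{\vf_{ij}}{\vf_{kl}}=\ip{\vf_{kj}}{\vf_{il}}\quad\text{for every rectangle }\{i,k\}\times\{j,l\}\subseteq\Omega .
\]

\begin{Lem}\label{lem:cert}
For compatible vectors, there is a linear functional $L$ on biquadratic forms with
\[
L(x_ix_ky_jy_l)=\ip{\vf_{ij}}{\vf_{kl}}\quad\text{for all }(i,j),(k,l)\in\Omega .
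\]
If $P$ is SOS and $a_{ijij}=0$ for all $(i,j)\notin\Omega$, then $L(P)\ge0$.
\end{Lem}

\begin{proof}
The monomial $x_ix_ky_jy_l$ factors into bilinear monomials only as $(x_iy_j)(x_ky_l)$ or $(x_ky_j)(x_iy_l)$. By compatibility, the prescribed values are consistent. Set $L=0$ on all remaining monomials.

Suppose $P=\sum_r g_r^2$ with bilinear forms $g_r=\sum g_{r,ij}x_iy_j$. For $(i,j)\notin\Omega$, we have $\sum_rg_{r,ij}^2=P(\ve_i,\ve_j)=0$. Hence each $g_r$ is supported on $\Omega$, and $L(g_r^2)=\|\sum_{\Omega}g_{r,ij}\vf_{ij}\|^2\ge0$.
\end{proof}

\subsection{Involutions and Paths}

Our construction needs involution matrices that generate a finite group. The next lemma provides them. It is an elementary analogue of the approximation by finite representations studied by Lubotzky and Shalom \cite{LS04}.

\begin{Lem}\label{lem:finite}
Let $U_1,\dots,U_p$ be involution matrices of order $D$, and let $\delta>0$. There are symmetric permutation matrices $U_1',\dots,U_p'$ and a matrix $W$ with $W^\top W=I$ such that $\|W^\top U_s'W-U_s\|\le3\delta$ for all $s$.
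\end{Lem}

\begin{proof}
Take a finite Borel partition of the orthogonal group $O(D)$ into sets of diameter at most $\delta$. For each $s$, refine it to the partition into the sets $C\cap C'U_s$, where $C,C'$ are original parts. Since $U_s^2=I$, right multiplication by $U_s$ acts on the refined parts as an involution. It also preserves Haar measure.

Choose independent Haar distributed matrices $Q_1,\dots,Q_N$. For each $s$, define an involution $\pi_s$ of $[N]$ as follows. Whenever $U_s$ exchanges two refined parts, match as many samples in the first part as possible with samples in the second. Leave all other indices fixed. Exchanged parts have equal measure. So, by the law of large numbers, for large $N$ there is a sample such that, for every $s$, at most $\delta N$ indices in exchanged parts are unmatched. For every other index $r$, the matrices $Q_{\pi_s(r)}$ and $Q_rU_s$ lie in the same part, and hence $\|Q_{\pi_s(r)}-Q_rU_s\|\le\delta$.

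Let $W$ be the block column with blocks $Q_r/\sqrt N$, and let $U_s'$ permute the $N$ blocks according to $\pi_s$. Then $W^\top W=I$, and
\[
W^\top U_s'W-U_s=\frac1N\sum_{r=1}^NQ_r^\top\bigl(Q_{\pi_s(r)}-Q_rU_s\bigr)
\]
has norm at most $\delta+2\delta$.
\end{proof}

We identify subsets of a finite set $E$ with vectors in $\F_2^E$, so that addition is symmetric difference.

\begin{Lem}\label{lem:paths}
Let the involution matrices $U_1,\dots,U_p$ generate a finite group. There are a finite set $E$ colored by $[p]$, a nonempty set $\cP\subseteq\F_2^E$, involutions $\xi\mapsto\xi\cdot s$ of $\cP$ for $s\in[p]$, and orthogonal matrices $O_\xi$ for $\xi\in\cP$, such that:
\begin{enumerate}
\item[(i)] $\xi+\xi\cdot s$ consists of one element, of color $s$, and $O_\xi^\top O_{\xi\cdot s}=U_s$;
\item[(ii)] if $\xi,\xi'\in\cP$ and at most one color occurs in $\xi+\xi'$, then $O_\xi^\top O_{\xi'}$ is symmetric.
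\end{enumerate}
\end{Lem}

\begin{proof}
In the finite group $\Gamma=\langle U_1,\dots,U_p\rangle\times\F_2^p$, the elements $g_s=(U_s,\ve_s)$ are distinct and have order two. Let $E$ be the set of edges $\{g,gg_s\}$, $g\in\Gamma$, and give such an edge the color $s$. The edges of each color form a matching.

For a walk starting at the identity, record the set of edges that it uses an odd number of times. Let $\cP$ be the collection of these sets. A set $\xi\in\cP$ determines the endpoint $g(\xi)$ of the walk. Indeed, its vertices of odd degree are the identity and $g(\xi)$ if these differ, and there are none otherwise. Let $O_\xi$ be the first component of $g(\xi)$, and let $\xi\cdot s$ be the sum of $\xi$ and the edge $\{g(\xi),g(\xi)g_s\}$. Then $g(\xi\cdot s)=g(\xi)g_s$ and $(\xi\cdot s)\cdot s=\xi$, and (i) follows.

For (ii), note that only $g(\xi)$ and $g(\xi')$ can have odd degree in $\xi+\xi'$. If at most one color occurs, then $\xi+\xi'$ is a matching. It is therefore empty or the single edge $\{g(\xi),g(\xi')\}$. Thus $O_\xi^\top O_{\xi'}$ is $I$ or one of the $U_s$.
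\end{proof}

We refer to the elements of $\cP$ as \textbf{paths}.

\subsection{Tensors with a Prescribed Slice}

\begin{Thm}\label{thm:constr}
Let $G\in\R^{p\times q}$ be rectangle-free, and let $0\le\alpha<\vn G$. There are a symmetric biquadratic tensor $\A$ that is not SOS and a set of cells $\Omega$ such that:
\begin{enumerate}
\item[(i)] for $(i,j)\in\Omega$, we have $a_{ijij}=\alpha$ and $S_{ij}$ is a copy of $G$;
\item[(ii)] for $(i,j)\notin\Omega$, we have $a_{ijij}=0$ and $S_{ij}=0$.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Step 1: involutions.} Choose unit vectors $\vu_s,\vv_t\in\R^d$ with $\sum G_{st}\ip{\vu_s}{\vv_t}=-\vn G$. We recall Tsirelson's construction \cite{Ts87}. The matrices
\[
\gamma_r=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(r-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-r)},\qquad r\in[d],
\]
are pairwise anticommuting involution matrices of order $D=2^d$. Hence $U_s=\sum_r(\vu_s)_r\gamma_r$ and $V_t=\sum_r(\vv_t)_r\gamma_r$ are involution matrices. For the unit vector $\psi=D^{-1/2}\sum_{h=1}^D\ve_h\otimes\ve_h$, we have $\ip{\psi}{(U_s\otimes V_t)\psi}=\operatorname{tr}(U_sV_t)/D=\ip{\vu_s}{\vv_t}$. Therefore
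\begin{equation}\label{eq:neg}
\alpha+\sum_{s,t}G_{st}\ip{\psi}{(U_s\otimes V_t)\psi}<0 .
\end{equation}
Apply Lemma \ref{lem:finite} to each of the two families, obtaining isometries $W$ and $W'$. Replace the involutions by the permutation matrices, and $\psi$ by $(W\otimes W')\psi$. For small $\delta$, inequality \eqref{eq:neg} is preserved. We may thus assume that each family generates a finite group. Lemma \ref{lem:paths} now gives $(E,\cP,O_\xi)$ for the $U_s$ and $(E',\cP',O'_\eta)$ for the $V_t$.

\emph{Step 2: the support.} Let $\Lambda$ be the set of pairs $(e,e')\in E\times E'$ whose colors $s,t$ satisfy $G_{st}=0$. Put $Z=\F_2^\Lambda$, and define the bilinear map
\[
\beta:\F_2^E\times\F_2^{E'}\to Z,\qquad \beta(\xi,\eta)=(\xi_e\eta_{e'})_{(e,e')\in\Lambda}.
\]
Index the $x$-variables by $\cP\times Z$ and the $y$-variables by $\cP'\times Z$. The first component of an index is called its path. Let
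\begin{equation}\label{eq:Omega}
\Omega=\bigl\{\bigl((\xi,w),(\eta,z)\bigr):\ w+z=\beta(\xi,\eta)\bigr\}.
\end{equation}
This set is nonempty. Consider indices $i=(\xi,w)$, $k=(\xi',w')$, $j=(\eta,z)$ and $l=(\eta',z')$ with $(i,j),(i,l),(k,j)\in\Omega$. Adding the three defining equations gives
\[
w'+z'=\beta(\xi,\eta)+\beta(\xi,\eta')+\beta(\xi',\eta).
\]
The right side equals $\beta(\xi',\eta')$ exactly when $\beta(\xi+\xi',\eta+\eta')=0$. Thus, for such indices,
\begin{equation}\label{eq:corner}
(k,l)\in\Omega\iff G_{st}\ne0\ \text{ for every color $s$ in $\xi+\xi'$ and every color $t$ in $\eta+\eta'$}.
\end{equation}

\emph{Step 3: the tensor.} Put $a_{ijij}=\alpha$ for $(i,j)\in\Omega$. Put $a_{ijkl}=G_{st}$ if $\{i,k\}\times\{j,l\}\subseteq\Omega$ and the paths of $i,k,j,l$ have the form $\xi,\ \xi\cdot s,\ \eta,\ \eta\cdot t$. Let all other entries be zero. The colors $s,t$ are determined by the paths, by Lemma \ref{lem:paths}(i). The tensor is symmetric because the maps $\xi\mapsto\xi\cdot s$ and $\eta\mapsto\eta\cdot t$ are involutions. Property (ii) is immediate.

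Fix $(i,j)\in\Omega$, with paths $\xi$ and $\eta$. By \eqref{eq:Omega}, for each $s$ there is exactly one index $k_s$ with path $\xi\cdot s$ and $(k_s,j)\in\Omega$. Likewise, for each $t$ there is exactly one index $l_t$ with path $\eta\cdot t$ and $(i,l_t)\in\Omega$. The $k_s$ are distinct, as are the $l_t$. By \eqref{eq:corner}, $(k_s,l_t)\in\Omega$ exactly when $G_{st}\neq0$. Hence $S_{ij}$ has entry $G_{st}$ at $(k_s,l_t)$ and is zero elsewhere. This proves (i).

\emph{Step 4: the certificate.} For $(i,j)\in\Omega$ with paths $\xi$ and $\eta$, define the unit vector
\[
\vf_{ij}=(O_\xi\otimes O'_\eta)\psi .
\]
Let $\{i,k\}\times\{j,l\}\subseteq\Omega$ be a rectangle, with paths $\xi,\xi',\eta,\eta'$. Put $X=O_\xi^\top O_{\xi'}$ and $Y=(O'_\eta)^\top O'_{\eta'}$. Then
\[
\ip{\vf_{ij}}{\vf_{kl}}=\ip{\psi}{(X\otimes Y)\psi},\qquad
\ip{\vf_{kj}}{\vf_{il}}=\ip{\psi}{(X^\top\otimes Y)\psi}=\ip{\psi}{(X\otimes Y^\top)\psi}.
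\]
If both $\xi+\xi'$ and $\eta+\eta'$ contained two colors, then \eqref{eq:corner} would give a rectangle in the support of $G$. So one of them contains at most one color. By Lemma \ref{lem:paths}(ii), $X$ or $Y$ is symmetric, and the two inner products agree.

The vectors are therefore compatible. Let $L$ be the functional of Lemma \ref{lem:cert}. By Lemma \ref{lem:paths}(i), we have $\ip{\vf_{ij}}{\vf_{k_sl_t}}=\ip{\psi}{(U_s\otimes V_t)\psi}$ whenever $G_{st}\ne0$. Hence
\[
L(P)=|\Omega|\Bigl(\alpha+\sum_{s,t}G_{st}\ip{\psi}{(U_s\otimes V_t)\psi}\Bigr)<0
\]
by \eqref{eq:neg}. By Lemma \ref{lem:cert}, $\A$ is not SOS.
\end{proof}

\subsection{Removing Rectangles}

We state the next lemma also for arrays of order three, which are needed in Section 4. For a real array $G$ of order $d$, let
\[
\cn G=\max\Bigl\{\sum G_{s_1\dots s_d}\,\sigma^{(1)}_{s_1}\cdots\sigma^{(d)}_{s_d}:\ |\sigma^{(r)}_s|\le1\Bigr\}.
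\]
Call $G$ rectangle-free if the projection of its support onto any two coordinates contains no rectangle. The \textbf{splitting} $G^{(N)}$ is obtained by replacing each entry $g$ with an $N\times\dots\times N$ block of entries $g/N^d$. Averaging over the blocks shows that splitting preserves the cut norm and, for matrices, the vector norm.

\begin{Lem}\label{lem:sparse}
Let $G$ be a real array of order $d\in\{2,3\}$, and let $\varepsilon>0$. For some $N$ there is a rectangle-free array $H$, of the same size as $G^{(N)}$, such that:
\begin{enumerate}
\item[(i)] $\cn{H-G^{(N)}}\le\varepsilon$;
\item[(ii)] $|\ip{H}{\widehat C}-\ip GC|\le\varepsilon$ for every array $C$ of the size of $G$ with entries in $[-1,1]$, where $\widehat C$ repeats each entry of $C$ throughout its block.
\end{enumerate}
\end{Lem}

\begin{proof}
The sum of the entries of $H-G^{(N)}$ in one block is at most $\cn{H-G^{(N)}}$ in absolute value. So (ii) follows from (i), applied with $\varepsilon$ divided by the number of entries of $G$.

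For (i) we use the standard method of sampling and deletion. The implied constants may depend on $G$ and $\varepsilon$, but not on $N$. Keep each position of $G^{(N)}$ independently with probability $\theta=N^{5/4-d}$. Divide the kept entries by $\theta$, set the others to zero, and call the result $H_0$. Its entries are $O(N^{-5/4})$.

For fixed sign vectors, the multilinear form of $H_0-G^{(N)}$ is a sum of independent centered variables. Each is $O(N^{-5/4})$, and their total variance is $O(N^d\theta N^{-5/2})=O(N^{-5/4})$. By Bernstein's inequality, the sum exceeds $\varepsilon/2$ with probability at most $\exp(-cN^{5/4})$, for some $c>0$. The cut norm is attained at sign vectors, and there are $2^{O(N)}$ choices of these. Thus $\cn{H_0-G^{(N)}}\le\varepsilon/2$ with probability tending to one.

There are $O(N^{4d-4})$ sets of four positions that project onto a rectangle in some pair of coordinates. The expected number of such sets that are kept entirely is $O(N^{4d-4}\theta^4)=O(N)$. By Markov's inequality, for large $N$ some outcome satisfies the cut norm bound and has only $O(N)$ such sets. Set one entry in each of them to zero. The resulting array $H$ is rectangle-free, and $\cn{H-H_0}=O(N\cdot N^{-5/4})\le\varepsilon/2$ for large $N$.
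\end{proof}

\subsection{The Exact Threshold}

\begin{Def}\label{def:adm}
An \textbf{admissible norm} $\nu$ is a choice of a norm on each space $\R^{p\times q}$ such that $\nu$ takes the same value on $G$, on its copies and on its splittings, and $\nu(G)\le C_\nu\cn G$ for a constant $C_\nu$ independent of the size.
\end{Def}

The vector norm is admissible, and so is $\kappa\cn{\cdot}$ for every $\kappa>0$.

\begin{Thm}\label{thm:main}
For an admissible norm $\nu$, the following are equivalent.
\begin{enumerate}
\item[(i)] In all dimensions, every symmetric biquadratic tensor with $a_{ijij}\ge\nu(S_{ij})$ for all $i,j$ is SOS.
\item[(ii)] $\nu(G)\ge\vn G$ for every real matrix $G$.
\end{enumerate}
If (ii) fails, there is a counterexample to (i) in which all the inequalities are strict.
\end{Thm}

\begin{proof}
Theorem \ref{thm:sos} shows that (ii) implies (i). Suppose that $\nu(G)<\vn G$, and choose $\varepsilon>0$ with $\nu(G)+C_\nu\varepsilon<\vn G-\varepsilon$. Let $H$ be given by Lemma \ref{lem:sparse}. Part (i) of that lemma gives $\nu(H)\le\nu(G)+C_\nu\varepsilon$. Part (ii), applied to $C_{st}=\ip{\vu_s}{\vv_t}$ with vectors attaining $\vn G$, gives $\vn H\ge\vn G-\varepsilon$. Hence $\nu(H)<\vn H$.

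Apply Theorem \ref{thm:constr} to $H$ with $\alpha=\nu(H)$. The resulting tensor is not SOS and satisfies $a_{ijij}=\nu(S_{ij})$ at every cell. Since the SOS cone is closed, the tensor stays outside it when a sufficiently small positive number is added to all diagonal entries.
\end{proof}

\begin{Cor}\label{cor:KG}
Let $\kappa>0$. The conditions $a_{ijij}\ge\kappa\cn{S_{ij}}$ imply the SOS property for symmetric biquadratic tensors of all dimensions if and only if $\kappa\ge K_G$. For $1\le\kappa<K_G$, there is a counterexample with $P(\vx,\vy)>0$ for all nonzero $\vx$ and $\vy$.
\end{Cor}

\begin{proof}
Apply Theorem \ref{thm:main} to $\nu=\kappa\cn{\cdot}$ and use the definition of $K_G$. If $\kappa\ge1$ and the inequalities are strict, then Theorem \ref{thm:psd} applies to $P-\delta\|\vx\|^2\|\vy\|^2$ for some $\delta>0$.
\end{proof}

\subsection{An Illustrative $4\times4$ Case}

The tensors constructed above are very large, but the factor $\kappa=1$ already fails in a small example. Let
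\[
G=\begin{pmatrix}1&1&0\\0&1&1\\-1&0&1\end{pmatrix},
\]
which is the matrix of a chained Bell inequality \cite{BC90}. We index the variables by $0,1,2,3$.

\begin{Prop}\label{prop:44}
The form
\[
P=4x_0^2y_0^2+2\sum_{s=1}^3\bigl(x_s^2y_0^2+x_0^2y_s^2\bigr)+\sum_{s,t=1}^3G_{st}^2\,x_s^2y_t^2-4x_0y_0\sum_{s,t=1}^3G_{st}\,x_sy_t
\]
satisfies $a_{ijij}=\cn{S_{ij}}$ at every cell. It is PSD and is not SOS.
\end{Prop}

\begin{proof}
For any signs, the product of the six nonzero terms $G_{st}\sigma_s\tau_t$ is $-1$. Hence $\cn G\le4$, with equality when all signs are positive. The slice $S_{00}$ is a copy of $-G$. For $s,t\ge1$, the slices $S_{s0}$ and $S_{0t}$ each have two entries $\pm1$, in a single row or column, and $S_{st}$ has only the entry $-G_{st}$. This proves the first assertion. So $P$ is PSD by Theorem \ref{thm:psd}.

Let $\Omega$ consist of the thirteen cells with positive diagonal entry. In a plane of $\R^3$ with unit normal $\ve$, take unit vectors $\vu_s$ and $\vv_t$ at angles $(2s-1)\pi/6$ and $(t-1)\pi/3$. Then $\ip{\vu_s}{\vv_t}=G_{st}\sqrt3/2$ whenever $G_{st}\ne0$. With $c^2=20\sqrt3$, put
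\[
\vf_{00}=6\ve,\qquad \vf_{st}=5G_{st}\ve,\qquad \vf_{s0}=c\,\vu_s,\qquad \vf_{0t}=c\,\vv_t .
\]
On a rectangle $\{0,s\}\times\{0,t\}\subseteq\Omega$, both inner products equal $30G_{st}$. On a rectangle that uses the index $0$ on only one side, both vanish. There are no other rectangles in $\Omega$. Lemma \ref{lem:cert} therefore applies, and
\[
L(P)=144+240\sqrt3+150-720=240\sqrt3-426<0.\qedhere
\]
\end{proof}

\section{Triquadratic Forms}

For three sets of variables, a cell is a triple $\vi=(i_1,i_2,i_3)$, with monomial $\mu_\vi=x_{i_1}y_{i_2}z_{i_3}$. A \textbf{triquadratic form} is $P=\sum_{\vi,\vk}a_{\vi\vk}\mu_\vi\mu_\vk$. Its tensor is symmetric if $a_{\vi\vk}$ is unchanged by each exchange $i_r\leftrightarrow k_r$. The slice $S_\vi$ is the array $(a_{\vi\vk})_\vk$ of order three, with the entry at $\vi$ replaced by zero.

The proof of Theorem \ref{thm:psd}, with three applications of \eqref{eq:weight}, shows that the conditions $a_{\vi\vi}\ge\cn{S_\vi}$ imply that $P$ is PSD. For the SOS property, however, there is no finite threshold. We use the following theorem of P\'erez-Garc\'ia, Wolf, Palazuelos, Villanueva and Junge \cite{PWPVJ08}; see also \cite{BV13}.

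\begin{Thm}[\cite{PWPVJ08}]\label{thm:bell}
For every $\kappa>0$ there are a real array $G$ of order three and three finite families of Hermitian matrices $U^{(1)}_s,U^{(2)}_s,U^{(3)}_s$, all with square $I$, such that
\[
T=\sum_{s_1,s_2,s_3}G_{s_1s_2s_3}\,U^{(1)}_{s_1}\otimes U^{(2)}_{s_2}\otimes U^{(3)}_{s_3}
\]
satisfies $\|T\|>\kappa\cn G$.
\end{Thm}

\begin{Thm}\label{thm:tri}
For every $\kappa\ge1$ there is a symmetric triquadratic tensor with $a_{\vi\vi}>\kappa\cn{S_\vi}$ at every cell whose form is not a sum of squares of trilinear forms.
\end{Thm}

\begin{proof}
Start from Theorem \ref{thm:bell}. After changing the sign of $G$ if necessary, $T$ has an eigenvalue below $-\kappa\cn G$. Replace each Hermitian matrix $X+\sqrt{-1}\,Y$ by the involution matrix $\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$. The isometry $v\mapsto(v,-\sqrt{-1}\,v)/\sqrt2$ intertwines the old matrix with the new one, so the new $T$ retains this eigenvalue. The new $T$ is real symmetric. Hence there is a real unit vector $\psi$ with
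\begin{equation}\label{eq:neg3}
\kappa\cn G+\ip{\psi}{T\psi}<0 .
\end{equation}
By Lemma \ref{lem:sparse}, with each involution repeated $N$ times, we may assume in \eqref{eq:neg3} that $G$ is rectangle-free. By Lemma \ref{lem:finite}, we may further assume that each family generates a finite group. Lemma \ref{lem:paths} then gives path sets $\cP_r$ and matrices $O^{(r)}_\xi$ for $r=1,2,3$.

For each pair $\{r,r'\}$, define $Z_{rr'}$ and $\beta_{rr'}$ as in Step 2 of the proof of Theorem \ref{thm:constr}, using the projection of the support of $G$ onto these two coordinates. An index of the $r$-th set of variables consists of a path in $\cP_r$ and one element of $Z_{rr'}$ for each $r'\ne r$. Call two indices from the sets $r$ and $r'$ \emph{incident} if their $Z_{rr'}$-components add up to the value of $\beta_{rr'}$ on their paths. The equivalence \eqref{eq:corner} holds for each of these three incidence relations, with the corresponding projected support. Let $\Omega$ be the set of pairwise incident triples. It is nonempty.

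Put $a_{\vi\vi}=\kappa\cn G$ for $\vi\in\Omega$. Put $a_{\vi\vk}=G_{s_1s_2s_3}$ if $\prod_r\{i_r,k_r\}\subseteq\Omega$ and the paths of $i_r,k_r$ have the form $\xi_r,\ \xi_r\cdot s_r$ for each $r$. Let all other entries be zero. This tensor is symmetric. Given $\vi\in\Omega$ and a color $s_r$, exactly one index $k_r$ has path $\xi_r\cdot s_r$ and is incident to the other two coordinates of $\vi$. If $G_{s_1s_2s_3}\ne0$, then these $k_1,k_2,k_3$ are pairwise incident by \eqref{eq:corner}, so all eight cells lie in $\Omega$. Thus $S_\vi$ is $G$ padded with zeros and reindexed. Outside $\Omega$, the diagonal entries and the slices vanish.

For $\vi\in\Omega$, let $\vf_\vi=(O^{(1)}_{\xi_1}\otimes O^{(2)}_{\xi_2}\otimes O^{(3)}_{\xi_3})\psi$. We claim that the values $L(\mu_\vi\mu_\vk)=\ip{\vf_\vi}{\vf_\vk}$, for $\vi,\vk\in\Omega$, are consistent. Up to the order of the factors, two different factorizations of a monomial differ by an exchange in one coordinate, say the first. Suppose that all four cells involved lie in $\Omega$. Let $\xi_r,\xi_r'$ be the paths of $i_r,k_r$, and put $X_r=(O^{(r)}_{\xi_r})^\top O^{(r)}_{\xi_r'}$. The two values are $\ip{\psi}{(X_1\otimes X_2\otimes X_3)\psi}$ and
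\[
\ip{\psi}{(X_1^\top\otimes X_2\otimes X_3)\psi}=\ip{\psi}{(X_1\otimes X_2^\top\otimes X_3^\top)\psi}.
\]
If $\xi_1+\xi_1'$ contains at most one color, then $X_1$ is symmetric and the values agree. Otherwise, note that both $i_1$ and $k_1$ are incident to all of $i_2,k_2,i_3,k_3$. Since $G$ is rectangle-free, \eqref{eq:corner} shows that each of $\xi_2+\xi_2'$ and $\xi_3+\xi_3'$ contains at most one color. Then $X_2$ and $X_3$ are symmetric, and again the values agree.

Extend $L$ by zero on the other monomials. As in Lemma \ref{lem:cert}, an SOS decomposition of $P$ would use only cells in $\Omega$ and would give $L(P)\ge0$. But $L(P)=|\Omega|(\kappa\cn G+\ip{\psi}{T\psi})<0$ by \eqref{eq:neg3}. Finally, a sufficiently small increase of all diagonal entries makes the inequalities strict and keeps $P$ outside the closed SOS cone.
\end{proof}

\section{Further Remarks}

When slices are measured in the cut norm, the factor $1$ guarantees that a biquadratic form is PSD. The least factor that guarantees an SOS decomposition in all dimensions is $K_G$, and for triquadratic forms there is no such factor. In particular, Corollary \ref{cor:KG} characterizes $K_G$ in terms of sums of squares of biquadratic forms.

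Although the flattening cannot give Theorem \ref{thm:sos}, it does settle the conjecture in \cite{XCQ25} that symmetric $\mathrm B_0$-biquadratic tensors are SOS. This needs only a standard argument for B-matrices, a class introduced by Pe\~na \cite{Pe01}. For a cell $\omega$, let $t_\omega$ be the maximum of $0$ and the off-diagonal entries in row $\omega$ of $M$. For a symmetric tensor, the $\mathrm B_0$ conditions say that this row has sum at least $mn\,t_\omega$. The matrix $K$ with entries $\min\{t_\omega,t_{\omega'}\}$ is the Gram matrix of the indicator functions of the intervals $[0,t_\omega]$, so it is PSD. The symmetric matrix $M-K$ has nonpositive off-diagonal entries and nonnegative row sums, so it is PSD as well. Hence $M\succeq0$, and the tensor is SOS.

Two questions are left open. First, let $\kappa(m,n)$ be the least factor $\kappa\ge1$ that suffices in fixed dimensions $m\times n$. Calder\'on's theorem gives $\kappa(m,2)=1$, Proposition \ref{prop:44} gives $\kappa(4,4)>1$, and Corollary \ref{cor:KG} gives $\sup_{m,n}\kappa(m,n)=K_G$. We do not know the rate of convergence, or whether $\kappa(3,n)>1$ for some $n$. Second, our counterexamples have very unequal diagonal entries. For tensors with constant diagonal the factor $K_G$ still suffices, but we do not know whether it is optimal in that class.

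\end{document}
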